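# Where Do Deep Hilbert–Galerkin Minimizers Converge? Unresolved Modes and Collapse to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep Hilbert–Galerkin Method fits a network that reads $d$ coordinates of the state by minimizing the mean square residual of a PDE on the whole Hilbert space. We ask what the global minimizers of this loss converge to as $d\to\infty$. For the stochastic Burgers test problem of Cohen, de Feo, Hebner and Sirignano, with their noise, basis and sampling measure, the minimal loss tends to zero and the minimizers converge to the constant $\pi^2/24$, although the value function is unbounded. This holds for both the Kolmogorov and the HJB equation. The coordinates that the network does not read create a gradient penalty whose weight vanishes, but which still determines the limit.

We find the exact rate of this collapse and a sharp threshold for it in terms of the regularity of the noise and of the sampling measure. We also show that minimizers can miss a classical solution of a linear equation. For a heat equation under feedback control, they produce a critic which declares the given feedback optimal, whatever its gain.

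## 1 Introduction

### 1.1 Model problem

**Residuals on Hilbert spaces.** Let $H$ be a separable Hilbert space with orthonormal basis $\{e_n\}$, coordinates $x_n=\langle x,e_n\rangle$ and projections $P_d$ onto the first $d$ modes. Consider a PDE $\mathcal Fv=0$ on $H$. The Deep Hilbert–Galerkin Method (DHGM) of Cohen, de Feo, Hebner and Sirignano [5] fixes a probability measure $\mu$ and minimizes
$$J(v)=\int_H|\mathcal Fv(x)|^2\,\mu(dx)$$
over Hilbert–Galerkin Neural Operators (HGNOs), that is, neural networks in the variables $x_1,\dots,x_d$.

**Unresolved modes.** What distinguishes the method is that the residual is evaluated at the full state $x$, while the network reads only $P_dx$ [5, Remark 6.2]. If $\mathbb E_d$ denotes conditional expectation given $P_dx$, then
$$J(v)=\|\mathbb E_d\mathcal Fv\|_{L^2(\mu)}^2+\|\mathcal Fv-\mathbb E_d\mathcal Fv\|_{L^2(\mu)}^2. \tag{1.1}$$
The first term is the loss of a projected PDE. The second tends to zero as $d\to\infty$ for every fixed $v$. Our question is whether it can nevertheless change the limit of the minimizers.

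**Contributions.**

1. For the stochastic Burgers problem of [5], we prove that the global minimizers converge to an explicit constant.
2. For power-law noises and sampling measures, we find the threshold for this collapse, its rate, and the order of the minimal loss.
3. We prove that minimizers can also fail under all the hypotheses of the approximation theorem [5, Theorem 4.1].

### 1.2 Motivation and examples

**Example 1.1 (Stochastic Burgers equation).** The test in [5, Section 7.2] uses the Dirichlet Burgers equation on $(0,2\pi)$, one-dimensional noise with constant spatial profile, running cost $|x'|^2$, discount rate $1$, and $\mu=\mathcal N(0,\operatorname{diag}(n^{-4}))$ in the sine basis. Let $v_d$ minimize $J$ over $d$-mode networks of arbitrary width, up to an error $o(d^{-7}/\log d)$. Theorem 5.1 gives
$$J(v_d)\to0,\qquad \int_H|Dv_d|_{H^1_0}^2\,d\mu\asymp\frac1{\log d},\qquad v_d\to\frac{\pi^2}{24}\quad\text{in }L^2(\mu).$$
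For the HJB equation, the feedback computed from $v_d$ therefore tends to zero.

**Example 1.2 (A thermostat).** Control the heat equation through its first mode, in proportion to the mean temperature. The cost of this feedback is a quadratic classical solution of a Kolmogorov equation. Unless $\mu$ matches the noise intensity exactly, minimizers of $J$ stay away from this solution, and policy improvement based on them asymptotically returns the original feedback (Theorem 6.1).

### 1.3 Literature review

**Deep Hilbert–Galerkin Methods.** The paper [5] proves that some HGNOs approximate a given classical solution with small residual. It bounds the error by the residual for linear equations that are dissipative in $L^2(\mu)$ [5, Theorem 4.5]. The approximation theory is extended in [6]. The sequel [9] keeps the full-space residual and bounds the error by the residual along controlled trajectories. Outside the dissipative case, these results do not determine the limit of the minimizers of $J$.

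**Failures of residual minimization.** Functions with small residual and large error are constructed in [7, 14], and multiple solutions of Bellman equations are studied in [15]. Those results show that bad candidates exist. Closer to our conclusion, Esteve-Yagüe, Tsai and Osher [8] give a conservation law for which every minimizing sequence converges to a non-solution. There the infimum of the loss is positive. Luo and Zhou [13] show that discontinuous coefficients can lead residual minimization to a modified equation. In our problems the coefficients are polynomials and the infimum tends to zero, yet all sufficiently accurate minimizers are wrong.

**Variance terms in least squares.** The second term of (1.1) is analogous to the double-sampling bias of Bellman residual minimization [1], and to the regularizing effect of input noise [2]. The closest mechanism we know is that of Jia and Zhou [11]. They show that the mean-square temporal-difference error minimizes a quadratic variation, and so gives the wrong value function. In their setting the variance dominates the loss as the time step shrinks. Here it vanishes, and the main work is to show that it still selects the limit. Conditioning on resolved modes is also the starting point of optimal prediction [4].

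### 1.4 Our contributions

**Our goals.** We study the objective itself, with exact integration, unlimited width and global optimization.

**Our results.** After fixing the framework in Section 2, we compute (1.1) for the Burgers equation in Section 3. Interactions between unresolved modes penalize the full $H^1_0$ norm of $Dv$. In Section 4 we show that any polynomial residual of the projected PDE can be removed to high order at a controlled cost in this penalty. Section 5 proves matching upper and lower bounds on that cost and identifies the limit. Section 6 treats the heat equation, and Section 7 discusses the consequences for the algorithms of [5].

## 2 The analytic framework

### 2.1 Sampling measures and HGNOs

Throughout, $H=L^2(0,2\pi)$, $e_n(\xi)=\pi^{-1/2}\sin(n\xi/2)$, and $Ae_n=-\lambda_ne_n$ with $\lambda_n=n^2/4$. The sampling measure is $\mu=\mathcal N(0,\operatorname{diag}(c_n))$.

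We write $\|\cdot\|_p$ for the $L^p(\mu)$ norm of scalar or vector functions, $\|\cdot\|=\|\cdot\|_2$, and $\bar v=\mathbb Ev=\int v\,d\mu$. Constants in $\lesssim$ and $\asymp$ are independent of $d$ and of the other truncation levels. They may depend on the data, on bounds for polynomial degrees, and on constants in the hypotheses. We always take $d$ large. The Gaussian facts (A.1)–(A.4) are stated in the Appendix.

Let $\mathcal C_d$ be the space of $C^2$ functions of $x_1,\dots,x_d$ whose derivatives of order $0,1,2$ belong to $L^4(\mu)$, with the corresponding Sobolev norm. For $v\in\mathcal C_d$ we set $\langle Dv,Ax\rangle=-\sum_k\lambda_kx_k\partial_kv$ and
$$\mathcal E(v)=\sum_kk^2\|\partial_kv\|^2\asymp\int_H|Dv|_{H^1_0}^2\,d\mu .$$

**Assumption 2.1.** The class $\mathcal H_d$ of HGNOs with $d$ inputs is a dense subset of $\mathcal C_d$.

By [10, Theorem 4], this holds for networks with one hidden layer of arbitrary width and a nonconstant activation in $C_b^2(\mathbb R)$. The losses below are continuous on $\mathcal C_d$ by Hölder's inequality. Hence
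$$J_d^*:=\inf_{\mathcal H_d}J=\inf_{\mathcal C_d}J. \tag{2.1}$$
The infimum need not be attained, so our statements concern approximate minimizers.

### 2.2 Optimal control of the stochastic Burgers equation

Let $B(x)=xx'$ and $f(x)=|x'|^2=\sum_n\lambda_nx_n^2$. For $q\in H$, a scalar Brownian motion $W$ and $\gamma,\lambda>0$, consider the state equation and cost
$$dX_t=(AX_t+B(X_t)+u_t)\,dt+q\,dW_t,\qquad \mathbf E\int_0^\infty e^{-\gamma t}\big(f(X_t)+\lambda|u_t|^2\big)dt .$$
With $\partial_q$ denoting the derivative in direction $q$, the residual is
$$\mathcal Fv=-\gamma v+\langle Dv,Ax+B(x)\rangle+\tfrac12\partial_q^2v-\kappa|Dv|^2+f. \tag{2.2}$$
The choice $\kappa=1/(4\lambda)$ gives the HJB equation, and $\kappa=0$ gives the Kolmogorov equation for $u=0$. We write $V(x)$ for the optimal cost from $X_0=x$, or for the cost of $u=0$, respectively.

**Assumption 2.2 (Sections 2.2–5).** There are $s\ge2$ and $r>1/2$ such that $c_n=n^{-2s}$ and $|q_n|\lesssim n^{-r}$ for all $n$, and $|q_n|\gtrsim n^{-r}$ for odd $n$.

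Example 1.1 has $s=2$ and $r=1$, since $q=(2\pi)^{-1/2}$ has $q_n=2\sqrt2/(n\pi)$ for odd $n$ and $q_n=0$ otherwise.

Both $\sum_j|x_j|$ and $f$ have all moments under $\mu$. Since $|B(x)|\lesssim f(x)^{1/2}\sum_j|x_j|$, we have
$$\|B\|_p+\sup_n\|B\circ P_n\|_p<\infty\qquad(p<\infty). \tag{2.3}$$

**Lemma 2.3.** We have $|x|^2\lesssim V(x)<\infty$. In particular, $V$ is not $\mu$-a.e. constant.

*Proof.* Itô's formula for the squared norm of a variational solution [12], together with $\langle B(x),x\rangle=0$, gives
$$e^{-\gamma T}\mathbf E|X_T|^2=|x|^2+\mathbf E\int_0^Te^{-\gamma t}\big(|q|^2-\gamma|X_t|^2-2f(X_t)+2\langle u_t,X_t\rangle\big)dt .$$
Thus $u=0$ has finite cost. For any control of finite cost, the bound $|X_t|^2\le4f(X_t)$ shows that the left side tends to zero along a sequence $T\to\infty$. The same bound then shows that $|x|^2$ is at most a constant times the cost. ∎

## 3 Unresolved modes penalize the gradient

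Put $f_d=\mathbb E_df$, $\beta=1/(4\sqrt\pi)$ and $\sigma_d=d^{1/2-2s}$. For $v\in\mathcal C_d$ define
$$\mathcal F_dv=-\gamma v+\langle Dv,Ax+B(P_dx)\rangle+\tfrac12\partial_q^2v-\kappa|Dv|^2+f_d,$$
$$S_d(v)=\sum_{k\le d}\omega_k\|\partial_kv\|^2,\qquad \omega_k=\beta^2k^2\sum_{j>d}c_jc_{j+k},$$
$$T_d(v)=\beta^2\sum_{n=d+1}^{2d}c_n\Big\|\sum_{k=n-d}^dk\,x_{n-k}\,\partial_kv\Big\|^2 .$$
Then $R_d=(S_d+T_d)^{1/2}$ is a seminorm. Since $c_{j+k}\asymp c_j$ for $k\le d<j$,
$$\omega_k\asymp\sigma_d^2k^2,\qquad S_d(v)\asymp\sigma_d^2\,\mathcal E(v). \tag{3.1}$$

**Proposition 3.1.** For $v\in\mathcal C_d$, we have $\mathbb E_d\mathcal Fv=\mathcal F_dv$ and
$$\|\mathcal Fv-\mathcal F_dv-(f-f_d)\|=R_d(v). \tag{3.2}$$
Moreover, with $J_d^0=\|f-f_d\|^2\asymp d^{5-4s}$,
$$J(v)=J_d^0+\|\mathcal F_dv\|^2+S_d(v)+T_d(v). \tag{3.3}$$

**Remark 3.2.** The term $J_d^0$ does not depend on $v$ and plays no part in the optimization. In Example 1.1 it has order $d^{-3}$, while the penalty $S_d$ has weight $d^{-7}$.

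*Proof.* Integration by parts and the product formula for sines give
$$\langle B(x),e_k\rangle=-\beta k\int_0^{2\pi}x^2\cos(k\xi/2)\,d\xi=\beta k\Big(\frac12\sum_{j<k}x_jx_{k-j}-\sum_{j\ge1}x_jx_{j+k}\Big).$$
Separating the terms with $j+k>d$, we obtain
$$\mathcal Fv=\mathcal F_dv+\sum_{n>d}\lambda_n(x_n^2-c_n)-\beta\sum_{n=d+1}^{2d}x_n\sum_{k=n-d}^dk\,x_{n-k}\partial_kv-\beta\sum_{k\le d}k\,\partial_kv\sum_{j>d}x_jx_{j+k}.$$
Conditionally on $P_dx$, the functions $1$, $x_n^2-c_n$, $x_n$ and $x_jx_{j+k}$, with $n,j>d$ and $k\ge1$, are mutually orthogonal. All the claims follow. ∎

The term $T_d$ can be much larger than $S_d$ when $v$ depends on modes close to $d$. We need three bounds.

**Lemma 3.3.** Let $w\in\mathcal C_d$.

(a) If $w$ is a polynomial of bounded degree, then $R_d(w)\lesssim d^{-s}\mathcal E(w)^{1/2}\lesssim d\|w\|$.

(b) If $w\in\mathcal C_M$ with $M\le d/2$, then $T_d(w)\lesssim(M/d)\,\sigma_d^2\,\mathcal E(w)$.

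(c) If $\|k\,\partial_kw\|_4\le a$ for every $k\le d$, then $R_d(w)\lesssim d^{-s}a$.

*Proof.* (a) Young's convolution inequality gives
$$\sum_n\Big|\sum_kk\,x_{n-k}\partial_kw\Big|^2\le\Big(\sum_j|x_j|\Big)^2\sum_kk^2|\partial_kw|^2 .$$
By Hölder's inequality and (A.1), $T_d(w)\lesssim d^{-2s}\mathcal E(w)$. The same bound holds for $S_d$ by (3.1). Finally, (A.2) gives $\mathcal E(w)\lesssim d^{2s+2}\|w\|^2$.

(b) For $k\le M$ and $n>d$ we have $n-k>d/2\ge M$. For fixed $n$, the variables $x_{n-k}$ are therefore independent of each other and of $Dw$. Hence
$$T_d(w)=\beta^2\sum_{k\le M}k^2\|\partial_kw\|^2\sum_{n=d+1}^{d+k}c_nc_{n-k}\lesssim Md^{-4s}\mathcal E(w).$$

(c) The norm in the $n$th term of $T_d$ is $\lesssim a\sum_{j\ge n-d}j^{-s}\lesssim a/(n-d)$. So $T_d(w)\lesssim d^{-2s}a^2$. Also $S_d(w)\lesssim d\sigma_d^2a^2\le d^{-2s}a^2$. ∎

## 4 The noise term can absorb polynomial residuals

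In this section $s\ge2r$. Set
$$G_n=n^{2r-s}\le1,\qquad \eta_n=\Big(\sum_{j\le n}\frac{q_j^2}{c_j}\Big)^{-1}\asymp n^{2r-2s-1}=G_nn^{-s-1},\qquad \zeta_n=\eta_n^{1/2}\sum_{j\le n}\frac{q_jx_j}{c_j}.$$
Under $\mu$ the variable $\zeta_n$ is a standard Gaussian, and $\partial_q\zeta_n=\eta_n^{-1/2}$. Thus $\mu$ is concentrated near a hyperplane transversal to the noise. We solve the projected equation near this hyperplane by a finite expansion, as in a noncharacteristic Cauchy problem.

For $v,w\in\mathcal C_n$ we have
$$\mathcal F_n(v+w)=\mathcal F_nv+\tfrac12\partial_q^2w+N_n(v,w), \tag{4.1}$$
where
$$N_n(v,w)=-\gamma w+\langle Dw,\,Ax+B(P_nx)-2\kappa Dv-\kappa Dw\rangle .$$
Suppose that $v,w$ are polynomials of bounded degree with $\|Dv\|\lesssim1$ and $\|w\|\lesssim n^{-s}$. By (A.2), $\|Dw\|\lesssim n^s\|w\|\lesssim1$. Also
$$|\langle Dw,Ax\rangle|\le\Big(\sum_{j\le n}\lambda_j^2x_j^2/c_j\Big)^{1/2}\Big(\sum_jc_j|\partial_jw|^2\Big)^{1/2}.$$
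Using (A.1), (A.2), (2.3) and $s\ge2$, we obtain
$$\|N_n(v,w)\|\lesssim(n^{5/2}+n^s)\|w\|\lesssim n^{s+1/2}\|w\|. \tag{4.2}$$

**Lemma 4.1.** Let $v\in\mathcal C_n$ be a polynomial of bounded degree with $\|Dv\|+\|\mathcal F_nv\|\lesssim1$. There is a polynomial $w\in\mathcal C_n$ of bounded degree such that
$$\|w\|\lesssim\eta_n\|\mathcal F_nv\|,\qquad\|\mathcal F_n(v+w)\|\lesssim n^{-4s}.$$

*Proof.* The Gaussian vector $y=P_nx-\eta_n^{1/2}\zeta_nP_nq$ is independent of $\zeta_n$, and $\partial_qy=0$. Expand the polynomial $\mathcal F_nv$ as $\sum_lH_l(\zeta_n)\rho_l(y)$, where $H_l$ are the monic Hermite polynomials. Put
$$w'=-2\eta_n\sum_l\frac{H_{l+2}(\zeta_n)}{(l+1)(l+2)}\,\rho_l(y).$$
Since $H_{l+2}''=(l+1)(l+2)H_l$ and $\|H_l(\zeta_n)\|^2=l!$, we have $\frac12\partial_q^2w'=-\mathcal F_nv$ and $\|w'\|\le\sqrt2\,\eta_n\|\mathcal F_nv\|$. As $\eta_n\lesssim n^{-s-1}$, (4.1) and (4.2) give
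$$\|\mathcal F_n(v+w')\|\lesssim n^{-1/2}\|\mathcal F_nv\|,\qquad\|D(v+w')\|\lesssim1 .$$
Perform this step $\lceil8s\rceil$ times and add the corrections. The number of steps is independent of $n$, so the degrees and constants stay bounded. ∎

Applying Lemma 4.1 directly at level $d$ does not give a good enough bound on $T_d$. We therefore make the main correction at level $d/2$.

**Proposition 4.2.** Let $n=\lfloor d/2\rfloor$. Let $v_0\in\mathcal C_n$ be a polynomial of degree at most $4$ with $\mathcal E(v_0)\lesssim1$ and $\delta:=\|\mathcal F_nv_0\|\lesssim1$. There is a polynomial $v\in\mathcal C_d$ such that
$$\|\mathcal F_dv\|\lesssim d^{-4s},\qquad R_d(v-v_0)\lesssim\sigma_dG_d\,(\delta+d^{-1/2}).$$

*Proof.* We construct $v=v_0+w_1+w_2+w_3$.

**Correcting the first $n$ modes.** Apply Lemma 4.1 to $v_0$ at level $n$. Call the correction $w_1$ and put $v_1=v_0+w_1$. By (A.2),
$$\mathcal E(w_1)^{1/2}\lesssim n^{s+1}\eta_n\delta\lesssim G_d\delta .$$
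By (3.1) and Lemma 3.3(b), $R_d(w_1)\lesssim\sigma_dG_d\delta$.

Since $\mathcal E(v_1)\lesssim1$, (3.2) and Lemma 3.3(a), both at level $n$, give $\|\mathcal Fv_1-(f-f_n)\|\lesssim d^{-s}$. Applying $\mathbb E_d$ yields
$$\|\mathcal F_dv_1-g\|\lesssim d^{-s},\qquad g:=f_d-f_n=\sum_{n<k\le d}\lambda_k(x_k^2-c_k). \tag{4.3}$$

**Removing $g$.** Let $\psi=\eta_n\zeta_n^2$ and $w_2=-\psi g$. We have $\frac12\partial_q^2\psi=1$ and $\partial_q\psi=2\eta_n^{1/2}\zeta_n$. Direct summation gives
$$\|g\|\lesssim d^{5/2-2s},\qquad\|\partial_qg\|\lesssim d^{5/2-r-s},\qquad|\partial_q^2g|\lesssim d^{3-2r}.$$
Consequently
$$\big\|\tfrac12\partial_q^2w_2+g\big\|=\big\|\partial_q\psi\,\partial_qg+\tfrac12\psi\,\partial_q^2g\big\|\lesssim d^{2-2s}.$$
By (4.2), $\|N_d(v_1,w_2)\|\lesssim d^{s+1/2}\eta_n\|g\|\lesssim d^{2-2s}$. Since $s\ge2$, (4.1) and (4.3) now give
$$\|\mathcal F_d(v_1+w_2)\|\lesssim d^{-s},\qquad \|D(v_1+w_2)\|\lesssim1. \tag{4.4}$$

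For $k\le n$ we have $\partial_kw_2=-2\eta_n^{3/2}\zeta_n\,g\,q_k/c_k$. For $n<k\le d$ we have $\partial_kw_2=-2\lambda_kx_k\psi$. In both cases
$$\|k\,\partial_kw_2\|_4\lesssim\eta_nd^{3-s}\asymp G_dd^{2-2s}.$$
Lemma 3.3(c) gives $R_d(w_2)\lesssim G_dd^{2-3s}\le\sigma_dG_dd^{-1/2}$.

**Completion of the proof.** By (4.4), Lemma 4.1 applies to $v_1+w_2$ at level $d$. It gives $w_3$ with $\|w_3\|\lesssim\eta_dd^{-s}$ and the required residual. By Lemma 3.3(a),
$$R_d(w_3)\lesssim\eta_dd^{1-s}\asymp\sigma_dG_dd^{-1/2}.$$
Adding the three bounds proves the claim. ∎

## 5 Minimizers of the Burgers loss collapse to constants

Set
$$\Gamma_d=\sum_{j\le d}j^{2s-4r-1},\qquad\varepsilon_d=\sigma_d^2/\Gamma_d .$$
Thus $\Gamma_d$ is bounded if $s<2r$, has order $\log d$ if $s=2r$, and has order $d^{2s-4r}$ if $s>2r$.

**Theorem 5.1.** Let Assumptions 2.1 and 2.2 hold, and let $\gamma>0$ and $\kappa\ge0$.

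(i) Suppose $s\ge2r$. Then $J_d^*-J_d^0\asymp\varepsilon_d$, so $J_d^*\to0$. Every sequence $v_d\in\mathcal H_d$ with $J(v_d)\le J_d^*+O(\varepsilon_d)$ satisfies
$$\|v_d-\bar v_d\|^2\le\mathcal E(v_d)\asymp1/\Gamma_d\to0 .$$
No subsequence of $v_d$ converges to $V$ in $\mu$-measure.

(ii) Suppose $s=2r$. If $J(v_d)\le J_d^*+o(\varepsilon_d)$, then $v_d\to\bar f/\gamma$ in $L^2(\mu)$.

(iii) Suppose $s<2r$. Every sequence $v_d\in\mathcal H_d$ with $J(v_d)\to0$ has $\liminf_d\mathcal E(v_d)>0$.

**Remark 5.2.** Example 1.1 lies exactly at the threshold $s=2r$. There $\gamma=1$ and $\bar f=\frac14\sum_nn^{-2}=\pi^2/24$.

The idea of the proof is that a nearly flat function at height $c$ can solve the projected equation only if $\frac12\partial_q^2v\approx\gamma c-f$. At the threshold, the least penalty for producing this second derivative is asymptotically $\|\gamma c-f\|^2/K_d$, where
$$K_d=\frac12\sum_{i,j\le d}\frac{q_i^2q_j^2}{b_{ij}},\qquad b_{ij}=\omega_ic_j+\omega_jc_i .$$
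Minimizing over $c$ gives $\bar f/\gamma$. We now prove the bounds that this argument needs.

For $i\le j$, (3.1) gives $b_{ij}\asymp\sigma_d^2j^2i^{-2s}$. Hence
$$q_i^2q_j^2/b_{ij}\lesssim\sigma_d^{-2}\,i^{2s-2r}j^{-2r-2}, \tag{5.1}$$
with a matching lower bound when $i$ and $j$ are odd. Summing first over $j\ge i$ gives the upper bound below, and summing first over odd $i\le j$ gives the lower bound:
$$K_d\lesssim1/\varepsilon_d\ \text{ in all cases},\qquad K_d\asymp1/\varepsilon_d\ \text{ if }s\ge2r. \tag{5.2}$$

### 5.1 The upper bound

**Proposition 5.3.** If $s\ge2r$, then $J_d^*-J_d^0\lesssim\varepsilon_d$. If $s=2r$, then
$$\limsup_{d\to\infty}K_d\,(J_d^*-J_d^0)\le\|f-\bar f\|^2 .$$

*Proof.* By (2.1) we may use polynomial competitors. Note that $d^{-8s}=o(\varepsilon_d)$. If $s>2r$, apply Proposition 4.2 with $v_0=0$, and use (3.3) and $G_d^2\asymp1/\Gamma_d$.

Now let $s=2r$, so that $G_d=1$.

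**The competitor.** Put $m=\lceil\log d\rceil$ and $M=\lfloor d/\log d\rfloor$. Let $K'$ be the sum defining $K_d$, restricted to $m<i,j\le M$. By (5.1), the omitted terms total $O(\sigma_d^{-2}\log\log d)$, so $K'/K_d\to1$. Define
$$\varphi=\frac1{2K'}\sum_{m<i,j\le M}\frac{q_iq_j}{b_{ij}}(x_ix_j-c_i\delta_{ij}),\qquad g=\bar f-f_m,\qquad v_0=\frac{\bar f}\gamma+\varphi g .$$
Then $\frac12\partial_q^2\varphi=1$. Symmetrizing in $i$ and $j$ gives
$$S_d(\varphi)=\frac1{K'^2}\sum_{m<i,j\le M}\omega_ic_j\frac{q_i^2q_j^2}{b_{ij}^2}=\frac1{K'} .$$
In particular $\ell:=\mathcal E(\varphi)^{1/2}\asymp(\log d)^{-1/2}$.

The function $\varphi$ is centered and involves only modes above $m$. Therefore
$$\|\varphi\|\le m^{-3}\ell,\qquad\|D\varphi\|\le m^{-1}\ell,\qquad\|\langle D\varphi,Ax\rangle\|\lesssim\Big(\sum_{k>m}k^2c_k\Big)^{1/2}\ell\lesssim m^{-1/2}\ell. \tag{5.3}$$
The first bound uses (A.3), and the last uses Cauchy–Schwarz and (A.1). Since $\lambda_k^2c_k\le1$ and $q\in H$, we also have
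$$\|g\|+\|\partial_qg\|\lesssim1,\quad\|Dg\|^2+\|\langle Dg,Ax\rangle\|\lesssim m,\quad|\partial_q^2g|\lesssim m^2,\quad\mathcal E(g)\lesssim m^3. \tag{5.4}$$

**Its penalty.** The functions $\varphi$ and $g$ depend on disjoint sets of coordinates, so
$$S_d(v_0)=\|g\|^2S_d(\varphi)+\|\varphi\|^2S_d(g)\le\frac{\|f-\bar f\|^2+o(1)}{K_d}.$$
Thus $\mathcal E(v_0)\lesssim1/\log d$, and Lemma 3.3(b) gives $T_d(v_0)=o(1/K_d)$.

**Its residual.** With $n=\lfloor d/2\rfloor$, (4.1) gives
$$\mathcal F_nv_0=(f_n-f_m)+\partial_q\varphi\,\partial_qg+\tfrac12\varphi\,\partial_q^2g+N_n(0,\varphi g).$$
The first term has norm $\lesssim m^{-3/2}$. By (5.3), (5.4), (2.3) and (A.1), each of the others has norm $\lesssim m^{-1/2}\ell$. Hence $\|\mathcal F_nv_0\|\lesssim1/\log d$.

Proposition 4.2 now gives $v$ with
$$\|\mathcal F_dv\|^2=o(1/K_d),\qquad R_d(v-v_0)\lesssim\sigma_d/\log d=o(K_d^{-1/2}).$$
Substituting $v$ in (3.3) proves the claim. ∎

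### 5.2 The lower bound

**Lemma 5.4.** Let $h$ be a $C_b^1$ function of $x_1,\dots,x_m$. There is a constant $C_h$ such that, for all $d\ge m$ and all $v\in\mathcal C_d$ with $\mathcal E(v)\le1$,
$$\big|\mathbb E[h(f-\gamma\bar v)]\big|\le\|h\|\,\big(K_dS_d(v)\big)^{1/2}+C_h\big(\mathcal E(v)^{1/2}+J(v)^{1/2}\big).$$

*Proof.* By (2.2),
$$f-\gamma\bar v=\mathcal Fv+\gamma(v-\bar v)-\langle Dv,Ax+B(x)\rangle+\kappa|Dv|^2-\tfrac12\partial_q^2v .$$
The three middle terms have $L^1$ norm $\lesssim\mathcal E(v)^{1/2}$, by (A.3), (2.3) and $\sum_kk^2c_k<\infty$.

For the last term, put $p_{ij}=q_iq_j\omega_ic_j/b_{ij}$. Then $p_{ij}+p_{ji}=q_iq_j$, so $\frac12\partial_q^2v=\sum_{i,j\le d}p_{ij}\partial_j\partial_iv$. Integrating by parts in $x_j$ gives
$$\mathbb E\big[h\,\tfrac12\partial_q^2v\big]=\sum_{i\le d}\mathbb E\big[\partial_iv\,(hZ_i+Y_i)\big],$$
where
$$Z_i=\sum_{m<j\le d}p_{ij}\frac{x_j}{c_j},\qquad Y_i=\sum_{j\le m}p_{ij}\Big(h\frac{x_j}{c_j}-\partial_jh\Big).$$
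Since $|p_{ij}|\le|q_iq_j|$, we have $\|Y_i\|\le C_h|q_i|$. The terms with $Y_i$ thus contribute at most $C_h|q|\,\|Dv\|$.

Each $Z_i$ is independent of $h$, and
$$\sum_i\frac{\|Z_i\|^2}{\omega_i}\le\sum_{i,j\le d}\frac{p_{ij}^2}{\omega_ic_j}=K_d .$$
By Cauchy–Schwarz, the terms with $Z_i$ contribute at most $\|h\|(K_dS_d(v))^{1/2}$. ∎

### 5.3 Proof of Theorem 5.1

Take $h=\cos x_1-\mathbb E\cos x_1$ in Lemma 5.4. This function is centered and $\mathbb E[hf]\ne0$. Hence, along any sequence $d\to\infty$,
$$J(v_d)\to0\ \text{ and }\ \mathcal E(v_d)\to0\quad\Longrightarrow\quad\liminf K_dS_d(v_d)>0. \tag{5.5}$$

(i) Let $J(v_d)\le J_d^*+O(\varepsilon_d)$. By (3.3) and Proposition 5.3, $J(v_d)\to0$ and $S_d(v_d)\lesssim\varepsilon_d$. By (3.1), $\mathcal E(v_d)\lesssim1/\Gamma_d\to0$. Now (5.5) and (5.2) give $S_d(v_d)\gtrsim\varepsilon_d$, so $\mathcal E(v_d)\asymp1/\Gamma_d$. Applying this to a sequence with $J(v_d)=J_d^*+o(\varepsilon_d)$ gives $J_d^*-J_d^0\gtrsim\varepsilon_d$.

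The variance bound is (A.3). It shows that every subsequential limit in measure is constant, which excludes $V$ by Lemma 2.3.

(ii) Here Proposition 5.3 gives $\limsup K_dS_d(v_d)\le\|f-\bar f\|^2$. Lemma 5.4 with $h=1$ shows that $\bar v_d$ is bounded. If $c$ is a limit point, the lemma gives
$$|\mathbb E[h(f-\gamma c)]|\le\|h\|\,\|f-\bar f\|$$
for every cylindrical $h\in C_b^1$. These functions are dense in $L^2(\mu)$, so
$$\|f-\bar f\|^2+(\bar f-\gamma c)^2=\|f-\gamma c\|^2\le\|f-\bar f\|^2 .$$
Thus $c=\bar f/\gamma$, and the claim follows from (i).

(iii) Since $\Gamma_d$ is bounded, (3.1) and (5.2) give $K_dS_d(v)\lesssim\mathcal E(v)$. A subsequence with $\mathcal E(v_d)\to0$ would contradict (5.5). ∎

## 6 Minimizers can miss classical solutions

The Burgers equation lies outside the approximation theory of [5]. We now show that minimizers can also fail within that theory.

In this section $c_n=2n^{-4}$ and $Q=\tau\operatorname{diag}(n^{-2})$ with $\tau\ge0$. The cases $\tau=1$ and $\tau=0$ are the trace-class and deterministic settings of [5, Section 7.1]. Let $a\in H$ be a positive constant function, so that $a_n\asymp1/n$ for odd $n$ and $a_n=0$ otherwise. Apply the feedback $u(x)=-\langle a,x\rangle e_1$ to the heat equation with noise covariance $Q$ and running cost $|x|^2+\lambda|u|^2$. The Kolmogorov residual is
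$$\mathcal Gv=-\gamma v+\langle ADv,x\rangle-\langle a,x\rangle\partial_1v+\tfrac12\operatorname{Tr}[QD^2v]+|x|^2+\lambda\langle a,x\rangle^2,$$
and now $J(v)=\|\mathcal Gv\|^2$.

The closed-loop operator $A_ux=Ax-\langle a,x\rangle e_1$ generates an exponentially stable semigroup. Indeed, the modes $n\ge2$ evolve freely, and $A_ue_1=-(\lambda_1+a_1)e_1$. The cost of the feedback is therefore $V(x)=\langle\Pi x,x\rangle+\operatorname{Tr}[Q\Pi]/\gamma$, where the bounded symmetric operator $\Pi$ solves the Lyapunov equation
$$(\gamma+\lambda_i+\lambda_j)\Pi_{ij}=\delta_{ij}+\lambda a_ia_j-a_i\Pi_{1j}-a_j\Pi_{1i}. \tag{6.1}$$
By (6.1), the matrix $(\lambda_i\Pi_{ij})$ is a bounded diagonal matrix plus a Hilbert–Schmidt one. So $A\Pi$ is bounded, and $V$ is a classical solution of quadratic growth. Since $Q$ is trace class and the basis diagonalizes $A$, the hypotheses of [5, Theorem 4.1] hold.

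**Theorem 6.1.** Let Assumption 2.1 hold.

(i) If $\tau\ne1$, then $J_d^*=o(d^{-5})$. Every sequence $v_d\in\mathcal H_d$ with $J(v_d)=o(d^{-5})$ satisfies
$$-\frac{\partial_1v_d}{2\lambda}\,e_1\to u\quad\text{in }L^2(\mu),\qquad\liminf_d\|v_d-V\|>0 .$$

(ii) If $\tau=1$ and $\|\langle a,\cdot\rangle\|\le\min(\gamma/2,1/9)$, then $J_d^*\to0$ and $\|v-V\|\le\frac2\gamma J(v)^{1/2}$ for all $v\in\mathcal H_d$.

**Remark 6.2.** Part (i) covers every sequence whose loss is within a constant factor of $J_d^*$. The action along $e_1$ that is greedy for a critic $v$ is $-\partial_1v/(2\lambda)$. In the limit, these critics therefore report that $u$ cannot be improved with this actuator, for every gain $a$.

*Proof.* Write $x=y+z$ with $y=P_dx$. For $v\in\mathcal C_d$,
$$\mathcal Gv-\mathbb E_d\mathcal Gv=\langle a,z\rangle\big(2\lambda\langle a,y\rangle-\partial_1v\big)+(1-\mathbb E)\big(|z|^2+\lambda\langle a,z\rangle^2\big).$$
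The first term is odd in $z$ and the second is even. Hence
$$J(v)=\|\mathbb E_d\mathcal Gv\|^2+\nu_d\,\|\partial_1v-2\lambda\langle a,y\rangle\|^2+O(d^{-7}), \tag{6.2}$$
where $\nu_d=\sum_{n>d}a_n^2c_n\asymp d^{-5}$. The last term is nonnegative and independent of $v$.

**A competitor for (i).** Fix $m$ and let $w=2\lambda x_1\langle a,P_mx\rangle-\lambda a_1x_1^2$, so that $\partial_1w=2\lambda\langle a,P_mx\rangle$. Uniformly in $d\ge m$, the polynomial $\rho=\mathbb E_d\mathcal Gw$ satisfies
$$|\rho(y)|+|\partial_1\rho(y)|\le C_m(1+|y|^2).$$
Choose $\chi_0\in C_c^\infty(\mathbb R;[0,1])$ equal to $1$ near $1$ and to $0$ near $\tau$. Put
$$\Theta(y)=\frac1{d-1}\sum_{n=2}^d\frac{y_n^2}{c_n},\qquad\chi=\chi_0(\Theta),\qquad\psi(y)=\int_0^\infty e^{-\gamma t}\,\mathbf E\big[(\chi\rho)(Y_t^y)\big]dt,$$
where $dY_t=A_uY_t\,dt+P_d\,dW^Q_t$ in $P_dH$ and $Y_0^y=y$.

This is a stable finite-dimensional Ornstein–Uhlenbeck process. So $\psi$ is smooth, its derivatives grow polynomially, and it solves the resolvent equation. This gives
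$$\mathbb E_d\mathcal G(w+\psi)=(1-\chi)\rho .$$
The right side has exponentially small norm as $d\to\infty$, by Hölder's inequality and the Chernoff bound for the chi-squared variable $(d-1)\Theta$.

Next we show that $\|\partial_1\psi\|\to0$. Start $Y$ from the law of $P_dx$ under $\mu$. Its moments are bounded uniformly in $d$ and $t$. The cutoff $\chi$ does not depend on $y_1$, and $e^{tA_u}e_1=e^{-(\lambda_1+a_1)t}e_1$. By Jensen's and Hölder's inequalities,
$$\|\partial_1\psi\|\le C_m\int_0^\infty e^{-\gamma t}\,\mathbf P\big(\chi(Y_t)\ne0\big)^{1/4}dt .$$
The coordinates $n\ge2$ of $Y_t$ are independent centered Gaussians with variances $c_n\big(\tau+(1-\tau)e^{-2\lambda_nt}\big)$. For each $t>0$, it follows that $\Theta(Y_t)\to\tau$ in probability as $d\to\infty$. Dominated convergence gives $\|\partial_1\psi\|\to0$.

**Proof of (i).** Substituting $w+\psi$ in (6.2) gives
$$\limsup_d\,J_d^*/\nu_d\le4\lambda^2\nu_m .$$
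Letting $m\to\infty$ shows that $J_d^*=o(d^{-5})$. If $J(v_d)=o(d^{-5})$, then (6.2) gives $\partial_1v_d\to2\lambda\langle a,\cdot\rangle$ in $L^2(\mu)$, which is the first claim about $v_d$.

Since $\Pi e_1\in D(A)$ and $a\notin D(A)$, there is $j\ge2$ with $\Pi_{1j}\ne\lambda a_j$. By (A.4),
$$\mathbb E[(v_d-V)x_1x_j]=c_1\,\mathbb E[x_j\,\partial_1(v_d-V)]\to2c_1c_j(\lambda a_j-\Pi_{1j})\ne0 .$$
This proves the second claim.

**Proof of (ii).** By (6.1), $V_d=\langle\Pi y,y\rangle+\text{const}$ solves $\mathbb E_d\mathcal GV_d=0$ for a suitable constant. So (6.2) gives $J_d^*\lesssim d^{-5}$.

For the error bound we perturb the energy argument of [5, Theorem 4.5]. Put $h=v-V$, $b=\|\langle a,\cdot\rangle\|$ and $E=\|Q^{1/2}Dh\|^2$. When $\tau=1$ we have $Q_{nn}=2\lambda_nc_n$, so integration by parts gives
$$-\mathbb E[h\,\mathcal Gv]=\gamma\|h\|^2+\tfrac12E+\mathbb E\big[\langle a,x\rangle\,h\,\partial_1h\big].$$
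Apply (A.4) to $\langle a,x\rangle h^2$, and then use Cauchy–Schwarz and Young's inequality. Since $c_j\le2Q_{jj}$, this gives
$$\|\langle a,x\rangle h\|^2\le b^2\Big(2\|h\|^2+4\sum_jc_j\|\partial_jh\|^2\Big)\le b^2\big(2\|h\|^2+8E\big).$$
As $\|\partial_1h\|^2\le E$, the last term of the energy identity is at most $b(\|h\|^2+\frac92E)$ in absolute value. The assumption on $b$ yields $\frac\gamma2\|h\|^2\le\|h\|\,\|\mathcal Gv\|$. ∎

## 7 Consequences for Deep Hilbert–Galerkin Methods

**Remark 7.1 (The QHPDE gradient).** Besides gradient descent on $J$, [5] proposes the biased QHPDE update. For a network $v$ with parameters $\theta$, the function $\nabla_\theta v$ depends only on $P_dx$. The mean of this update is therefore
$$\mathbb E[\mathcal Fv\,\nabla_\theta v]=\mathbb E[(\mathbb E_d\mathcal Fv)\,\nabla_\theta v].$$
It involves only the projected residual and does not see the penalty. The Burgers results in [5] were obtained with QHPDE, so their accuracy is compatible with Theorem 5.1. The theorem shows that such accuracy cannot be justified by convergence to a global minimizer of $J$.

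**Remark 7.2 (Removing the penalty).** Baird's double sampling [1] applies here. If $x$ and $\tilde x$ share their first $d$ coordinates and have independent tails, then
$$\mathbf E[\mathcal Fv(x)\,\mathcal Fv(\tilde x)]=\|\mathbb E_d\mathcal Fv\|^2 .$$
This removes the preference for flat functions. It does not exclude them, because the flat polynomials in the proof of Proposition 5.3 also have very small projected residual.

**Remark 7.3 (Finite sampling).** Theorem 5.1 remains valid if states are sampled only up to mode $N\ge3d$, with $J_d^0$ truncated accordingly. The sum defining $\omega_k$ then runs over $d<j\le N-k$, which preserves (3.1). The term $T_d$ is unchanged, and $f$ changes by $o(1)$ in $L^2(\mu)$. The Burgers test in [5] has $N=5d$.

**Remark 7.4 (Scope).** Our results concern global minimizers as $d\to\infty$. They do not describe finite training runs at a fixed width. For $s<2r$, and for the deterministic Burgers equation, we do not determine whether minimizers converge to $V$. For $s>2r$, we prove collapse without identifying the constant.

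## A Appendix: Gaussian facts

We use the following standard facts for $\mu=\mathcal N(0,\operatorname{diag}(c_j))$; see [3]. A polynomial $P$ of degree at most $k$, with values in $\mathbb R$ or in a Hilbert space, satisfies
$$\|P\|_p\le(p-1)^{k/2}\|P\|\qquad(2\le p<\infty), \tag{A.1}$$
$$\sum_jc_j\|\partial_jP\|^2\le k\|P\|^2. \tag{A.2}$$
The first is hypercontractivity, and the second follows from the Hermite expansion. By (A.1), $\|PP'\|\lesssim\|P\|\,\|P'\|$ for polynomials of bounded degree.

For $C^1$ functions $v$ with $v$ and $Dv$ in $L^2(\mu)$, the Poincaré inequality and integration by parts read
$$\|v-\bar v\|^2\le\sum_jc_j\|\partial_jv\|^2, \tag{A.3}$$
$$\mathbb E[x_jv]=c_j\,\mathbb E[\partial_jv]. \tag{A.4}$$
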